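\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ind}{ind}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A three-moment limit for the spectral identification of weighted networks of random scalar units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the units of a diffusively coupled network are not identical, the eigenvalues of the dynamics no longer determine the Laplacian eigenvalues. In large networks of independent random units, the first two Laplacian moments are known to remain accessible. We ask how much of the Laplacian spectrum is restored by averaging over many units.

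We answer this question for weighted networks whose degrees and Laplacian eigenvalues lie in $[0,\Lambda]$. The units are scalar or, more generally, differ only through their coupling channel, and their heterogeneity is Gaussian or has a range $0<\ell<\Lambda/2$. A continuous functional of the Laplacian eigenvalue distribution then has a uniformly consistent estimator, based on the eigenvalues of the dynamics, \emph{if and only if it depends only on the first three moments}. This holds for directed networks with exact eigenvalues, and for connected undirected networks with Gaussian measurement errors of any fixed positive size. For bounded heterogeneity of variance $s^2$, the best asymptotic error on the fourth moment lies between $s^2(\Lambda-\ell)^2/4$ and $s^2\Lambda^2/4$.

For general random units of relative degree one, with finite moments, we settle the case of estimators that are continuous functions of finitely many spectral moments. They recover exactly the first $2r+1$ Laplacian moments, where $r$ is the index of the first random Markov parameter of the units.
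\end{abstract}

\section{Introduction}

The structure of a network leaves a trace in the dynamics that it supports, and network identification tries to read this trace \cite{Timme}. When sensors are scarce, the Laplacian spectrum is a more realistic target than the list of edges. This is the principle of spectral network identification, introduced by Mauroy and Hendrickx \cite{MH}: the eigenvalues of the linearized dynamics are extracted from a few time series and then converted into Laplacian eigenvalues. For identical units the conversion is exact. It has been extended to networks with inputs \cite{MHinputs} and to vector-valued couplings \cite{GM}; see also \cite{HBP}.

Non-identical units are less well understood. An example with four vertices shows that the conversion can fail \cite[Section 3.3]{MH}. The remedy proposed there is to take advantage of the size of the network. If the units are drawn independently at random, the first two Laplacian moments have unbiased estimators whose variance decays like $1/n$ when the degrees are bounded \cite[Proposition 4]{MH}. As far as we know, this result has not been improved, and both \cite{MHinputs} and \cite{GM} leave heterogeneous units for future work.

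We ask here whether size restores the rest of the spectrum. There are reasons to hope so. With scalar units, one observes the eigenvalues of $L+V$, where $L$ is the Laplacian matrix and $V$ is a random diagonal matrix of known law. If $L$ were diagonal, its eigenvalue distribution could be recovered by classical deconvolution. If its eigenvectors were uniformly random, it could be recovered by free deconvolution \cite{ATV,Tarrago}. A network, however, lies at an unknown place between these two situations. Classical and free convolutions agree only up to the third moment \cite{NS}, which suggests where the difficulty starts. This is not yet an obstruction, since an estimator sees $n$ eigenvalues and might find the missing information in their higher moments, their tails or their fine structure.

We show that it cannot. For weighted networks with bounded degrees and bounded real spectrum, and for scalar units with Gaussian or sufficiently narrow bounded heterogeneity, the first three moments are the only continuous features of the eigenvalue distribution that can be estimated in a uniformly consistent way. The heterogeneity may be arbitrarily small. The proof rests on pairs of random directed networks with different Laplacian spectra, for which the complete list of eigenvalues of the dynamics has \emph{exactly the same law}. For undirected networks, we reach the same conclusion in the presence of Gaussian measurement errors. For bounded heterogeneity, we also find the optimal error on the fourth moment, with a constant that becomes sharp as the heterogeneity decreases. These results extend to units of any dimension that differ only through their coupling channel. For other units, we determine the exact reach of methods that use finitely many spectral moments, like the one in \cite{MH}.

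Section \ref{sec:problem} sets up the problem, and Section \ref{sec:twins} constructs the indistinguishable networks. The main results are in Section \ref{sec:main}. General units are treated in Section \ref{sec:general}, and open questions are collected in Section \ref{sec:conclusion}. Three proofs are deferred to Appendix \ref{app}.

\section{Problem statement}
\label{sec:problem}

\subsection{Networks of random units}

Consider a directed graph with $n$ vertices, where $W_{ij}\geq0$ is the weight with which $j$ acts on $i$, and $W_{ii}=0$. The degrees are $d_i=\sum_jW_{ij}$ and the Laplacian matrix is $L=\diag(d_1,\dots,d_n)-W$. The linear (or linearized) dynamics of the units is
\[
\dot x_i=A_ix_i+B\sum_{j=1}^nW_{ij}\,C^T(x_j-x_i),\qquad x_i\in\R^m,
\]
with known $B,C\in\R^m$. The network is therefore governed by
\[
\tilde K=\diag(A_1,\dots,A_n)-L\otimes BC^T,
\]
which is the matrix $K+\delta K$ of \cite{MH}. We assume throughout that $\kappa=C^TB\neq0$, i.e.\ the units have relative degree one. We also assume that the $A_i$ are independent and identically distributed, with a known law, finite moments of all orders, and mean $A$. Spectra are counted with multiplicity.

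Let $G_i(z)=C^T(zI-A_i)^{-1}B$ and $G=\diag(G_1,\dots,G_n)$. Since $L\otimes BC^T=(I\otimes B)L(I\otimes C^T)$, Sylvester's determinant identity gives
\begin{equation}
\label{det}
\det(zI-\tilde K)=\det\big(I+G(z)L\big)\prod_{i=1}^n\det(zI-A_i).
\end{equation}
This holds for every square matrix $L$.

The heterogeneity is called \emph{matched} if $A_i=A-v_iBC^T$ with $v_i\in\R$. This is always the case for scalar units ($m=1$). We then write $\nu$ for the law of $v_i$, which has mean zero, and we assume that its variance $s^2$ is positive. When $\nu$ is bounded, $J$ denotes the convex hull of its support and $\ell$ the length of $J$. With $V=\diag(v_1,\dots,v_n)$, we have $\tilde K=I\otimes A-(L+V)\otimes BC^T$. Apply \eqref{det} to identical units coupled by $L+V$. Since $C^T(zI-A)^{-1}B$ is not constant, it follows that $\sigma(\tilde K)$ and $\sigma(L+V)$ determine each other.

For a square matrix $X$, let $\M_k(X)$ be $\tr X^k$ divided by the size of $X$, and let $\mathcal D_2=\frac1n\sum_id_i^2$. The Cauchy--Schwarz inequality and the identity $\M_2(L)-\mathcal D_2=\frac1n\sum_{i,j}W_{ij}W_{ji}$ give the bounds, noted in \cite{MH},
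\begin{equation}
\label{D2}
\M_1(L)^2\leq\mathcal D_2\leq\M_2(L).
\end{equation}
The following concentration estimate is proved in Appendix \ref{app}.

\begin{lemma}
\label{lem:var}
For every $k$ and $\Lambda$, we have $\E\M_k(\tilde K)=O(1)$ and $\Var\M_k(\tilde K)=O(1/n)$, uniformly over the graphs with degrees at most $\Lambda$.
\end{lemma}

\subsection{When is a spectral property identifiable?}

Fix $\Lambda>0$, and let $\mathcal N_n$ be the set of $n\times n$ Laplacian matrices whose degrees and eigenvalues lie in $[0,\Lambda]$. It contains all undirected graphs with degrees at most $\Lambda/2$. The eigenvalue distribution $\mu_L=\frac1n\sum_{\lambda\in\sigma(L)}\delta_\lambda$ belongs to the set $\mathcal P$ of probability measures on $[0,\Lambda]$, which is compact for weak convergence. A \emph{spectral property} is a continuous map $\Phi:\mathcal P\to\R$. Examples are the moments $\M_k(\mu)=\int\lambda^k\,d\mu$ and the heat trace $\int e^{-t\lambda}\,d\mu$.

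We grant the estimator all the eigenvalues of the dynamics, which is the most that an eigenvalue extraction algorithm can provide. For matched heterogeneity, we consider two settings.
\begin{itemize}
\item[A.] \textbf{Exact eigenvalues.} The unknown $L$ ranges over $\mathcal N_n$, and the data are $\sigma(L+V)$.
\item[B.] \textbf{Undirected networks.} The unknown $L$ ranges over the connected undirected graphs in $\mathcal N_n$. The data are the ordered eigenvalues of $L+V$, each with an independent $N(0,\tau^2)$ error. The value $\tau>0$ is fixed and known.
\end{itemize}
In either setting, the \emph{residual error} $e(\Phi)$ is the infimum of the $\eta>0$ for which there exist measurable functions $\widehat\Phi_n$ of the data such that
\[
\lim_{n\to\infty}\ \sup_L\ \mathbb P\big(|\widehat\Phi_n-\Phi(\mu_L)|>\eta\big)=0.
\]
We say that $\Phi$ is \emph{identifiable} if $e(\Phi)=0$.

\section{Indistinguishable networks}
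\label{sec:twins}

In this section and the next, the heterogeneity is matched unless stated otherwise.

\subsection{From pairs of units to large networks}

Our networks are assembled from the \emph{blocks}
\[
H(a,\beta,w)=\begin{pmatrix}a+\beta&-w\\-w&a-\beta\end{pmatrix},\qquad w\geq0,
\]
whose eigenvalues are $a\pm\sqrt{\beta^2+w^2}$. For an open interval $I$, let $\mathcal B(I)$ be the set of blocks such that $[a-|\beta|-w,\,a+|\beta|+w]\subset I$, and put $\mathcal B=\mathcal B((0,\Lambda))$. A block of $\mathcal B$ has positive row sums, and its diagonal entries and eigenvalues lie in $(0,\Lambda)$.

For independent $v_1,v_2$ of law $\nu$, we always write
\[
\eps=\frac{v_1+v_2}2,\qquad\gamma=\frac{v_1-v_2}2.
\]
The eigenvalues of $H(a,\beta,w)+\diag(v_1,v_2)$ are then
\begin{equation}
\label{obs}
a+\eps\pm\sqrt{(\beta+\gamma)^2+w^2}.
\end{equation}
Two probability measures $\pi,\pi'$ on $\mathcal B$ are called \emph{twins} if the pair \eqref{obs} has the same law whether the block is drawn from $\pi$ or from $\pi'$, independently of $v_1,v_2$. We write $\mu_\pi\in\mathcal P$ for the mean eigenvalue distribution of an unperturbed block drawn from $\pi$.

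Given blocks $H_1,\dots,H_N\in\mathcal B$, let $\mathcal H=\diag(H_1,\dots,H_N)$ and $g=\mathcal H\mathbf 1$, so that $0<g_i<\Lambda$. We turn $\mathcal H$ into a network in two ways.

\paragraph{The ladder} The vertices are $0,1,\dots,2N$. The vertices $2j-1$ and $2j$ act on each other with the weight $w$ of $H_j$, and the vertex $\max(i-2,0)$ acts on $i\geq1$ with the weight $g_i$. The Laplacian matrix is block triangular with diagonal blocks $0,H_1,\dots,H_N$, so it belongs to $\mathcal N_{2N+1}$.

\paragraph{The undirected network} We add product weights, as in the Chung--Lu model \cite{CL}, and set
\begin{equation}
\label{undirected}
L=\mathcal H-\frac{gg^T}{\mathbf 1^Tg}.
\end{equation}
This matrix is symmetric, has negative off-diagonal entries, and satisfies $L\mathbf 1=0$ and $L\preceq\mathcal H$. It is thus the Laplacian matrix of a connected undirected graph in $\mathcal N_{2N}$. Moreover, in the Frobenius norm,
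\begin{equation}
\label{frob}
\|L-\mathcal H\|_F=\frac{\sum_ig_i^2}{\sum_ig_i}<\Lambda.
\end{equation}

The next lemma applies the method of two fuzzy hypotheses \cite{Tsybakov}.

\begin{lemma}
\label{lem:reduction}
If $\pi$ and $\pi'$ are twins, then in both settings every spectral property satisfies
\[
e(\Phi)\geq\tfrac12\,|\Phi(\mu_\pi)-\Phi(\mu_{\pi'})|.
\]
\end{lemma}

\begin{proof}
Draw the blocks independently from $\pi$, and form the ladder in setting A or the network \eqref{undirected} in setting B. By the law of large numbers, $\mu_L\to\mu_\pi$ almost surely. In setting B this also uses \eqref{frob} and the Hoffman--Wielandt inequality, by which the ordered eigenvalues of $L$ and $\mathcal H$ are at Euclidean distance at most $\Lambda$. The same holds for $\pi'$. Let $P$ and $P'$ be the laws of the data in the two cases.

Suppose that some estimators achieve an accuracy $\eta<\frac12|\Phi(\mu_\pi)-\Phi(\mu_{\pi'})|$. Let $E_n$ be the event that $\widehat\Phi_n$ is closer to $\Phi(\mu_\pi)$ than to $\Phi(\mu_{\pi'})$. By continuity of $\Phi$, we have $P(E_n)\to1$ and $P'(E_n)\to0$.

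In setting A, the data are the union of $\{v_0\}$ and of $N$ independent pairs \eqref{obs}. Hence $P=P'$, a contradiction.

In setting B, let $P_0$ be the law of the ordered eigenvalues of $\mathcal H+V$ with measurement errors added. It is the same for $\pi$ and $\pi'$. Conditionally on $\mathcal H$ and $V$, the laws $P_0$ and $P$ become Gaussian laws $Q_0$ and $Q$ with covariance $\tau^2I$. By \eqref{frob} and the Hoffman--Wielandt inequality, their means are at distance at most $\Lambda$. Thus $\int(dQ_0/dQ)^2\,dQ\leq e^{\Lambda^2/\tau^2}$, and $Q_0(E)\leq e^{\Lambda^2/(2\tau^2)}Q(E)^{1/2}$ for every event $E$. By Jensen's inequality, the same bound relates $P_0$ to $P$, and likewise to $P'$. We obtain the contradiction
\[
1=P_0(E_n)+P_0(E_n^c)\leq e^{\Lambda^2/(2\tau^2)}\big(P'(E_n)^{1/2}+P(E_n^c)^{1/2}\big)\to0.\qedhere
\]
\end{proof}

\subsection{Construction of twins}

For bounded heterogeneity, we hide an independent copy of the heterogeneity in the weights. This can be done in two ways, and the eigenvalues do not reveal which copy belongs to the units and which to the network.

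\begin{lemma}
\label{lem:swap}
Assume that $\nu$ is bounded. Let $a,\beta\in\R$ and $u\geq0$ satisfy
\[
a+J+\big[-|\beta|-\sqrt u,\ |\beta|+\sqrt u\,\big]\subset I,
\]
where $I\subset(0,\Lambda)$ is an open interval. Then the laws $\pi$ and $\pi'$ of the random blocks
\[
H\Big(a+\eps,\ 0,\ \sqrt{u+(\beta+\gamma)^2}\Big)\qquad\text{and}\qquad H\Big(a+\eps,\ \beta,\ \sqrt{u+\gamma^2}\Big)
\]
are twins with compact support in $\mathcal B(I)$.
\end{lemma}

\begin{proof}
The claim on the supports follows from $\eps\pm|\gamma|\in J$ and $\sqrt{u+x^2}\leq\sqrt u+|x|$. Perturb the blocks with an independent copy $(\eps',\gamma')$ of $(\eps,\gamma)$. By \eqref{obs}, the eigenvalues become, respectively,
\[
a+\eps+\eps'\pm\sqrt{u+(\beta+\gamma)^2+\gamma'^2}\qquad\text{and}\qquad a+\eps+\eps'\pm\sqrt{u+\gamma^2+(\beta+\gamma')^2}.
\]
Exchanging $(\eps,\gamma)$ and $(\eps',\gamma')$ maps one pair to the other.
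\end{proof}

\begin{example}[Two populations]
\label{ex:two}
Let $v_i=\pm3$ with equal probabilities, and take $\Lambda=16$, $a=8$, $\beta=4$, $u=0$. Then $\pi$ is uniform on
\[
\begin{pmatrix}11&-4\\-4&11\end{pmatrix},\quad\begin{pmatrix}5&-4\\-4&5\end{pmatrix},\quad\begin{pmatrix}8&-7\\-7&8\end{pmatrix},\quad\begin{pmatrix}8&-1\\-1&8\end{pmatrix},
\]
and $\pi'$ gives the probabilities $\frac14,\frac14,\frac12$ to
\[
\begin{pmatrix}15&0\\0&7\end{pmatrix},\quad\begin{pmatrix}9&0\\0&1\end{pmatrix},\quad\begin{pmatrix}12&-3\\-3&4\end{pmatrix}.
\]
All the nonzero Laplacian eigenvalues of the first ladder lie in $\{1,7,9,15\}$, whereas about half of those of the second lie in $\{3,13\}$. Yet $\sigma(\tilde K)$ has the same law for the two ladders, for every $N$. \hfill$\diamond$
\end{example}

A Gaussian copy cannot be hidden in bounded nonnegative weights. In that case we use an infinitesimal construction, based on the operator
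\[
\mathcal R=w\,\partial_\beta-\beta\,\partial_w-\frac{s^2}2\,\partial_\beta\partial_w
\]
and on its formal adjoint $\mathcal R^*$ for the Lebesgue measure in $(a,\beta,w)$.

\begin{lemma}
\label{lem:gauss}
Assume that $\nu=N(0,s^2)$. Let $\psi$ be smooth with compact support in the interior of $\mathcal B$, and suppose that $\mathcal R^*\psi\not\equiv0$. Then the positive and negative parts of $\mathcal R^*\psi$ have equal masses and, once normalized, are the densities of twins.
\end{lemma}

\begin{proof}
The masses are equal because $\mathcal R1=0$. For a test function $\Gamma(a,U)\in C_c^\infty(\R^2)$, let
\[
\Psi(a,\beta,w)=\E\,\Gamma\big(a+\eps,(\beta+\gamma)^2+w^2\big).
\]
Here $\gamma$ has law $N(0,s^2/2)$ and is independent of $\eps$. Gaussian integration by parts (Stein's identity) yields
\[
w\,\partial_\beta\Psi-\beta\,\partial_w\Psi=2w\,\E[\gamma\,\partial_U\Gamma]=\frac{s^2}2\,\partial_\beta\,\E[2w\,\partial_U\Gamma]=\frac{s^2}2\,\partial_\beta\partial_w\Psi.
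\]
Hence $\mathcal R\Psi=0$ and $\int\Psi\,\mathcal R^*\psi=0$. As $\Gamma$ is arbitrary, the two laws of \eqref{obs} coincide.
\end{proof}

\section{Identifiable spectral properties}
\label{sec:main}

\subsection{The first four moments}

Write $\nu_k=\E v_1^k$. Expanding the traces and using $\E\tr(LVLV)=s^2\sum_id_i^2$, we get
\begin{equation}
\label{means}
\begin{aligned}
\E\M_1(L+V)&=\M_1(L),\\
\E\M_2(L+V)&=\M_2(L)+s^2,\\
\E\M_3(L+V)&=\M_3(L)+3s^2\M_1(L)+\nu_3,\\
\E\M_4(L+V)&=\M_4(L)+2s^2\mathcal D_2+4s^2\M_2(L)+4\nu_3\M_1(L)+\nu_4.
\end{aligned}
\end{equation}
The last line contains $\mathcal D_2$, which is not a spectral quantity. A crude remedy is to replace it by the midpoint of the bounds \eqref{D2}. For small bounded heterogeneity, no estimator does essentially better.

\begin{proposition}
\label{prop:four}
Assume that the heterogeneity is matched. In both settings, $\M_1$, $\M_2$ and $\M_3$ are identifiable, and $e(\M_4)\leq s^2\Lambda^2/4$. If $\nu$ is bounded with $\ell<\Lambda$, then
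\[
\frac{s^2(\Lambda-\ell)^2}4\leq e(\M_4)\leq\frac{s^2\Lambda^2}4.
\]
\end{proposition}

\begin{proof}
In setting A, the moments $\M_k(L+V)$ are observed. In setting B, let $y_1,\dots,y_n$ be the data, and let $p_k$ be the rescaled Hermite polynomial such that $\E p_k(\lambda+\tau Z)=\lambda^k$ for $Z\sim N(0,1)$. Given $V$, the average $\frac1n\sum_ip_k(y_i)$ has mean $\M_k(L+V)$ and variance $O\big((1+\M_{2k}(L+V))/n\big)$. Lemma \ref{lem:var} applies to $\tilde K=-(L+V)$. So in both settings the left-hand sides of \eqref{means} are estimated with mean squared error $O(1/n)$, uniformly in $L$.

The same then holds for $\M_1(L)$, $\M_2(L)$, $\M_3(L)$ and $\M_4(L)+2s^2\mathcal D_2$. The variance of a distribution on $[0,\Lambda]$ is at most $\Lambda^2/4$, so that \eqref{D2} gives
\[
\big|2\mathcal D_2-\M_1(L)^2-\M_2(L)\big|\leq\M_2(L)-\M_1(L)^2\leq\Lambda^2/4.
\]
This proves the upper bound.

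For the lower bound, let $0<2\beta<\Lambda-\ell$. We can choose $a$ so that Lemma \ref{lem:swap} applies with $u=0$. A block with eigenvalues $c\pm\sqrt U$ has the fourth moment $c^4+6c^2U+U^2$. Here $c=a+\eps$, while $U=\beta^2+\gamma^2+2\beta\gamma$ under $\pi$ and $U=\beta^2+\gamma^2$ under $\pi'$. Terms that are odd in $\gamma$ have mean zero, by the symmetry $v_1\leftrightarrow v_2$. Therefore
\[
\M_4(\mu_\pi)-\M_4(\mu_{\pi'})=4\beta^2\,\E\gamma^2=2s^2\beta^2.
\]
Lemma \ref{lem:reduction} gives $e(\M_4)\geq s^2\beta^2$, and we let $2\beta\to\Lambda-\ell$.
\end{proof}

\subsection{Complete characterization}

We now show that there are enough twins to rule out every other spectral property. The key step concerns linear properties, and is proved in Appendix \ref{app}.

\begin{lemma}
\label{lem:cubic}
Let $I\subset(0,\Lambda)$ be an open interval. Assume that $\nu$ is Gaussian, or that it is bounded and $I$ is longer than $2\ell$. If $f\in C^\infty(I)$ satisfies $\int f\,d\mu_\pi=\int f\,d\mu_{\pi'}$ for all twins with compact support in $\mathcal B(I)$, then $f$ is a polynomial of degree at most three.
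\end{lemma}

\begin{proposition}
\label{prop:main}
Assume that the heterogeneity is matched, and that $\nu$ is Gaussian or bounded with $\ell<\Lambda/2$. In both settings, a spectral property $\Phi$ is identifiable if and only if $\Phi(\mu)$ depends only on $\M_1(\mu)$, $\M_2(\mu)$ and $\M_3(\mu)$.
\end{proposition}

\begin{proof}
Suppose that $\Phi=F\circ(\M_1,\M_2,\M_3)$. Since $\mathcal P$ is compact, $F$ is continuous on the compact range of the moment map, and it extends continuously to $\R^3$. Composing it with the estimators of Proposition \ref{prop:four} shows that $\Phi$ is identifiable.

Conversely, let $\Phi$ be identifiable. By Lemma \ref{lem:reduction},
\begin{equation}
\label{equal}
\Phi(\mu_\pi)=\Phi(\mu_{\pi'})\qquad\text{for all twins }\pi,\pi'.
\end{equation}
We identify absolutely continuous measures with their densities. Let $\mathcal S$ be the set of functions $c(\mu_{\pi'}-\mu_\pi)$, where $c\geq0$ and $\pi,\pi'$ are twins such that $\mu_\pi,\mu_{\pi'}\in C_c(0,\Lambda)$. The twin relation is symmetric and is preserved by mixtures. Hence $\mathcal S$ is a linear subspace of $C_0(0,\Lambda)$, the space of continuous functions vanishing at both ends, with the uniform norm.

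\emph{Step 1. The closure of $\mathcal S$ contains every function of $C_0(0,\Lambda)$ that is orthogonal to the polynomials of degree at most three.} Let $\omega$ be a finite signed measure on $(0,\Lambda)$ that annihilates $\mathcal S$. Let $\chi$ be a smooth probability density supported in $(-\eta,\eta)$, and let $I=(\eta,\Lambda-\eta)$. Take any twins with compact support in $\mathcal B(I)$, and shift the parameter $a$ of the blocks by an independent variable of density $\chi$. By \eqref{obs} we get twins again, with the distributions $\mu_\pi*\chi$ and $\mu_{\pi'}*\chi$. Thus $f(x)=\int\chi(y-x)\,\omega(dy)$ satisfies the hypothesis of Lemma \ref{lem:cubic}, and $f^{(4)}=0$ on $I$ when $\eta$ is small. Letting $\eta\to0$, we find $\omega^{(4)}=0$ in the sense of distributions. So $\omega$ has a polynomial density of degree at most three, and the claim follows from the Hahn--Banach theorem.

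\emph{Step 2. If $\phi\in\mathcal S$, and if $q$ and $q+\phi$ are probability densities bounded below by some $b>0$, then $\Phi(q)=\Phi(q+\phi)$.} Write $\phi=c(\mu_{\pi'}-\mu_\pi)$ and $q_t=q+t\phi$, so that $q_t\geq b$ for $0\leq t\leq1$. Choose an integer $N$ such that $(c/N)\mu_\pi\leq b$. For $t\leq1-1/N$, let $\pi_0$ be the measure on the blocks $H(a,0,0)$ under which $a$ has the nonnegative density $q_t-(c/N)\mu_\pi$. Then $\pi_0+(c/N)\pi$ and $\pi_0+(c/N)\pi'$ are twins, with the distributions $q_t$ and $q_{t+1/N}$. We conclude by applying \eqref{equal} $N$ times.

\emph{Step 3.} Let $\mu,\mu'\in\mathcal P$ have the same first three moments. Apply to both measures the same three operations: a slight contraction toward $\Lambda/2$, a convolution with a narrow smooth density, and a mixture with a small proportion of the uniform law. We obtain densities $q,q'$ that are bounded away from zero and arbitrarily close to $\mu,\mu'$. Their first three moments still agree, and $q'-q\in C_c(0,\Lambda)$. By Step 1, there are $\phi_j\in\mathcal S$ that converge uniformly to $q'-q$. By Step 2, $\Phi(q)=\Phi(q+\phi_j)$ for large $j$. The continuity of $\Phi$ gives $\Phi(q)=\Phi(q')$, and then $\Phi(\mu)=\Phi(\mu')$.
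\end{proof}

Under these assumptions, no moment of order $k\geq4$ is identifiable, and neither is the heat trace at any time $t>0$. In setting A the proof uses only ladders. The conclusion therefore persists when the network is known to be a ladder and only its weights are unknown.

\begin{remark}[One large network versus many experiments]
The determinant of $zI-L-V$ is affine in each $v_i$, so that $\E\det(zI-L-V)=\det(zI-L)$. This kind of averaging goes back to Godsil and Gutman \cite{GG}. If the units of a fixed network are redrawn many times, the average of the observed characteristic polynomials converges to that of $L$. Repetition with exact eigenvalues thus recovers the whole spectrum, whereas size recovers three moments. This is also why our indistinguishable networks have to be random. \hfill$\diamond$
\end{remark}

\begin{remark}[Role of the assumptions]
The weights matter. For undirected unweighted graphs we have $\mathcal D_2=\M_2(L)-\M_1(L)$, so that \eqref{means} also yields $\M_4(L)$. The tails of $\nu$ matter too. For a Cauchy law, which has no moments, Lloyd's identity \cite{Lloyd} states that the mean eigenvalue distribution of $L+V$ is $\mu_L*\nu$ for every symmetric $L$. This convolution determines $\mu_L$, so twins with $\mu_\pi\neq\mu_{\pi'}$ do not exist in that case. \hfill$\diamond$
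\end{remark}

\section{General units}
\label{sec:general}

We now drop the assumption of matched heterogeneity, but restrict the class of estimators. We say that $\M_k(L)$ is \emph{moment-identifiable} if there exist an integer $R$ and a continuous function $F:\R^R\to\R$, both independent of $n$, such that
\[
F\big(\M_1(\tilde K),\dots,\M_R(\tilde K)\big)-\M_k(L)\to0
\]
in probability, uniformly over $\mathcal N_n$. Let $r\geq1$ be the smallest integer for which the Markov parameter $C^TA_1^rB$ is not almost surely constant, with $r=\infty$ if there is none. We also define
\[
N_j(L)=\sum_{p=1}^{j-1}\sum_{i=1}^n(L^p)_{ii}\,(L^{j-p})_{ii}.
\]

\begin{lemma}
\label{lem:expansion}
For every real $n\times n$ matrix $L$,
\[
\E\tr\tilde K^k=\sum_{j=0}^kc_{kj}\tr L^j+P_k(L),
\]
where the $c_{kj}$ do not depend on $n$ or $L$, and $c_{kk}=(-\kappa)^k$. If $k\leq2r+1$, then $P_k=0$. Otherwise $P_k$ is a polynomial of degree at most $k-2r$ in the entries of $L$, and its part of that degree is a nonzero multiple of $N_{k-2r}$.
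\end{lemma}

\begin{proof}
Taking logarithms in \eqref{det} gives an identity between power series in $1/z$:
\[
\sum_{k\geq1}\frac{\tr\tilde K^k}{kz^k}=\sum_{k\geq1}\sum_{i=1}^n\frac{\tr A_i^k}{kz^k}+\sum_{j\geq1}\frac{(-1)^j}j\tr\big(G(z)L\big)^j.
\]
We take expectations coefficient by coefficient. Write $G_i=\bar G+\zeta_i$, where $\bar G=\E G_i=\kappa z^{-1}+\cdots$. The series $\zeta_i$ are independent, centered, and of order $z^{-r-1}$; they vanish if $r=\infty$. In the expansion of $\tr(GL)^j$, a term with $q$ factors $\zeta$ is of order $z^{-j-qr}$.

The terms with $q=0$ give $\bar G^j\tr L^j$. Together with the traces of the $A_i^k$, they produce the coefficients $c_{kj}$. The terms with $q=1$ have mean zero. The terms with $q\geq2$ define $P_k$, and they contribute to $z^{-k}$ only if $2\leq j\leq k-2r$. For $j=k-2r$, only $q=2$ contributes. Summing over the positions of the two factors, we find that the terms with $q=2$ have the mean $\frac j2\bar G^{j-2}\,\E[\zeta_1^2]\,N_j(L)$. The part of degree $j=k-2r$ of $P_k$ is therefore
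\[
(-1)^j\,\frac k2\,\kappa^{j-2}\Var(C^TA_1^rB)\,N_j(L).\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:general}
The moment $\M_k(L)$ is moment-identifiable if and only if $k\leq2r+1$. In that case, an affine function of $\M_1(\tilde K),\dots,\M_k(\tilde K)$ estimates it without bias and with variance $O(1/n)$, uniformly over all weighted directed graphs with degrees at most $\Lambda$.
\end{proposition}

\begin{proof}
For $k\leq2r+1$, Lemma \ref{lem:expansion} provides an invertible triangular system between the $\E\M_j(\tilde K)$ and the $\M_j(L)$, $j\leq k$. Solving it gives the estimator, and Lemma \ref{lem:var} bounds its variance.

Let $k\geq2r+2$ and, without loss of generality, $R\geq k$. For a block $H$, let $\Psi_j(H)$ be the value of $\E\tr\tilde K^j$ when $n=2$ and $L=H$. We claim that $\tr H^k$ is not a linear combination $\sum_{j=0}^R\alpha_j\Psi_j(H)$ on $\mathcal B$.

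Such an identity is polynomial, so it would hold for all symmetric $2\times2$ matrices. Since $\Psi_j$ has degree exactly $j$, we would have $\alpha_k\neq0$ and $\alpha_j=0$ for $j>k$. The polynomial $\sum_j\alpha_jP_j$ would be a combination of traces, and hence a function of the eigenvalues of $H$. The same would hold for its part of degree $d=k-2r\geq2$, which is a nonzero multiple of $N_d$. However, for $a>\beta>0$, the blocks $H(a,\beta,0)$ and $H(a,0,\beta)$ share the eigenvalues $x=a+\beta$ and $y=a-\beta$, and
\[
N_d\big(H(a,\beta,0)\big)-N_d\big(H(a,0,\beta)\big)=\frac12\sum_{p=1}^{d-1}(x^p-y^p)(x^{d-p}-y^{d-p})>0.
\]
This proves the claim.

Point evaluations span the dual of a finite-dimensional space of functions. So there is a finitely supported signed measure on $\mathcal B$ that annihilates $\Psi_0,\dots,\Psi_R$ but not $\tr H^k$. Since $\Psi_0=2m$, its positive and negative parts have equal masses, and we normalize them into probability measures $\pi$ and $\pi'$. Build ladders from independent blocks of law $\pi$ or $\pi'$. The matrix $\tilde K$ is block triangular, so by the law of large numbers the moments $\M_1(\tilde K),\dots,\M_R(\tilde K)$ have the same limits in the two cases. The limits of $\M_k(L)$ differ, and no continuous $F$ can match both.
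\end{proof}

In the model of \cite[Proposition 4]{MH}, the entries of $A_i-A$ are independent with variance $s^2>0$. Then $\Var(C^TA_1B)=s^2\|B\|^2\|C\|^2>0$ and $r=1$. Under our standing assumptions, the moment method of that paper thus extends by exactly one moment, whatever the dimension of the units.

\begin{example}[Neurons]
Linearized FitzHugh--Nagumo units coupled through their voltage can be written with
\[
A_i=\begin{pmatrix}\alpha_i&-1\\\theta_i&-\theta_i\end{pmatrix},\qquad B=C=\begin{pmatrix}1\\0\end{pmatrix}.
\]
If only $\alpha_i$ is random, the heterogeneity is matched and Section \ref{sec:main} applies. If only the recovery rate $\theta_i$ is random, then $C^TA_iB=\alpha$ and $C^TA_i^2B=\alpha^2-\theta_i$. Hence $r=2$, and exactly five Laplacian moments are moment-identifiable. \hfill$\diamond$
\end{example}

\section{Conclusion}
\label{sec:conclusion}

The size of a network compensates only partly for the heterogeneity of its units. For weighted networks with matched heterogeneity, Gaussian or of range less than $\Lambda/2$, it restores the first three Laplacian moments and no other continuous spectral property. For general units, the number of moments that moment methods recover depends on how far from the coupling channel the heterogeneity acts.

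\paragraph{Perspectives} Three cases are not settled here. First, our impossibility result for undirected networks needs measurement errors and uses dense graphs. We do not know whether it holds for exact eigenvalues or for sparse undirected graphs. Second, when the heterogeneity is not matched, Proposition \ref{prop:general} does not exclude estimators that use more than finitely many moments. Third, the identifiable properties of unweighted graphs remain to be described. Finally, all our lower bounds concern eigenvalues only. By \eqref{means}, any side information that provides $\mathcal D_2$ restores the fourth moment in the matched case, and it would be useful to know whether the measured modes can supply it.

\appendix

\section{Proofs}
\label{app}

\subsection{Proof of Lemma \ref{lem:var}}

The $m\times m$ blocks of $\tilde K$ are $\tilde K_{ij}=\delta_{ij}A_i-L_{ij}BC^T$. For a constant $c$ independent of $n$ and $L$, the $L^{2k}$ norm of the random variable $\|\tilde K_{ij}\|$ is at most $Y_{ij}=c(\delta_{ij}+|L_{ij}|)$. The row sums of $Y$ are at most $c(1+2\Lambda)$, so that $(Y^k)_{ii}\leq c^k(1+2\Lambda)^k$. We have
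\[
\tr\tilde K^k=\sum_{i_1,\dots,i_k}\tr\big(\tilde K_{i_1i_2}\tilde K_{i_2i_3}\cdots\tilde K_{i_ki_1}\big).
\]
H\"older's inequality gives $|\E\tr\tilde K^k|\leq m\tr Y^k=O(n)$. It also shows that the sum of the terms containing a given index $i$ has $L^2$ norm at most $mk(Y^k)_{ii}=O(1)$. The other terms do not depend on $A_i$. The Efron--Stein inequality then yields $\Var\tr\tilde K^k=O(n)$. \qed

\subsection{A uniqueness lemma}

We need a local uniqueness statement for convolution equations. Statements of this type belong to the theory of mean-periodic functions \cite{Schwartz,Volchkov}, and we include a proof of the form that we use. For a compactly supported distribution $T$, write $\widehat T(\xi)=\langle T,e^{\xi x}\rangle$, $\xi\in\mathbb C$.

\begin{lemma}
\label{lem:unique}
Let $T_0,T_1,\dots$ be distributions supported in a compact interval $J$ of length $\ell$, such that the $\widehat T_j$ have no common zero. Assume that $T_0$ is a measure whose support contains both ends of $J$. Let $h$ be smooth on an open interval $I$ longer than $2\ell$. If $\langle T_j,h(a+\cdot)\rangle=0$ for all $j$ whenever $a+J\subset I$, then $h=0$.
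\end{lemma}

\begin{proof}
The indicator of an entire function $F$ of exponential type is $\ind_F(\theta)=\limsup_{t\to\infty}t^{-1}\log|F(te^{i\theta})|$. We use three classical facts \cite{Levin}.
\begin{itemize}
\item[(a)] If a quotient of entire functions of exponential type is entire, it is of exponential type.
\item[(b)] For a compactly supported distribution $S$, we have $\ind_{\widehat S}(\theta)\leq\max_{x\in\operatorname{supp}S}x\cos\theta$. If $S$ is a nonzero measure, equality holds and $\widehat S$ has completely regular growth. In particular, $\ind_{F\widehat S}=\ind_F+\ind_{\widehat S}$ for every entire $F$ of exponential type.
\item[(c)] If $F$ is entire of exponential type and $\ind_F(\theta)\leq x_0\cos\theta$ for all $\theta$, then its Borel transform $\sum_kF^{(k)}(0)z^{-k-1}$ continues analytically to $\mathbb C\setminus\{x_0\}$.
\end{itemize}
Take $[x_0,x_1]\subset I$ with $x_1-x_0>2\ell$. Let $h_1$ equal $h$ on this interval and zero elsewhere, and let $S_j$ be the reflection of $T_j$ in the origin. By hypothesis, $h_1*S_j=p_j+q_j$, with $p_j$ supported in $x_0-J$ and $q_j$ in $x_1-J$. Since convolution is commutative, $(p_j+q_j)*S_0=(p_0+q_0)*S_j$. The intervals $x_0-2J$ and $x_1-2J$ are disjoint, so that $p_j*S_0=p_0*S_j$ and $q_j*S_0=q_0*S_j$.

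The meromorphic function $F_0=\widehat p_0/\widehat S_0$ thus satisfies $F_0\widehat S_j=\widehat p_j$ for all $j$. As the $\widehat S_j$ have no common zero, $F_0$ is entire. By (a) and (b), it is of exponential type and $\ind_{F_0}(\theta)\leq x_0\cos\theta$. The same holds for $F_1=\widehat q_0/\widehat S_0$, with $x_1$ in place of $x_0$.

By (c), the Borel transform of $\widehat h_1=F_0+F_1$ is analytic outside $\{x_0,x_1\}$. This transform is $\int h_1(x)(z-x)^{-1}dx$, whose jump across $(x_0,x_1)$ is $-2\pi ih$. Hence $h=0$ on $(x_0,x_1)$, and such intervals cover $I$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cubic}}

Let $h=f^{(4)}$ and $\Theta(a,U)=f(a+\sqrt U)+f(a-\sqrt U)$, so that $\tr f(H(a,\beta,w))=\Theta(a,\beta^2+w^2)$. For $\rho>0$, two integrations by parts give
\begin{equation}
\label{peano}
\begin{aligned}
\partial_U^2\Theta(a,\rho^2)&=\frac{f''(a+\rho)+f''(a-\rho)}{4\rho^2}-\frac{f'(a+\rho)-f'(a-\rho)}{4\rho^3}\\
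&=\frac18\int_{-1}^1(1-t^2)\,h(a+t\rho)\,dt.
\end{aligned}
\end{equation}

\paragraph{Gaussian heterogeneity} By Lemma \ref{lem:gauss}, every smooth $\psi$ with compact support in the interior of $\mathcal B(I)$ satisfies
\[
0=\int\Theta(a,\beta^2+w^2)\,\mathcal R^*\psi=-2s^2\int\beta w\,\partial_U^2\Theta(a,\beta^2+w^2)\,\psi.
\]
Thus $\partial_U^2\Theta(a,\rho^2)=0$ for $a\in I$ and small $\rho>0$. Letting $\rho\to0$ in \eqref{peano} yields $h(a)=0$.

\paragraph{Bounded heterogeneity} Fix $a$ with $a+J\subset I$. For small $U>0$ and $\beta^2<U$, Lemma \ref{lem:swap} with $u=U-\beta^2$ gives
\[
\E\,\Theta(a+\eps,\,U+2\beta\gamma+\gamma^2)=\E\,\Theta(a+\eps,\,U+\gamma^2).
\]
The second argument on the left is at least $u>0$, and the right-hand side does not depend on $\beta$. Differentiating twice in $\beta$ at fixed $U$, we obtain
\[
\E\big[\gamma^2\,\partial_U^2\Theta\big(a+\eps,\,u+(\beta+\gamma)^2\big)\big]=0
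\]
for all small $\beta$ and small $u>0$. We insert \eqref{peano} and let $u\to0$. Since $1-t^2$ is even, this gives
\[
\E\Big[\gamma^2\int_{-1}^1(1-t^2)\,h\big(a+\eps+t(\beta+\gamma)\big)\,dt\Big]=0.
\]
Differentiating $j$ times at $\beta=0$ shows that $\langle T_j,h(a+\cdot)\rangle=0$, where
\[
\langle T_j,\phi\rangle=\E\Big[\gamma^2\int_{-1}^1t^j(1-t^2)\,\phi^{(j)}(\eps+t\gamma)\,dt\Big].
\]

It remains to check the hypotheses of Lemma \ref{lem:unique}. The point $\eps+t\gamma$ runs through the segment between $v_2$ and $v_1$, so each $T_j$ is supported in $J$. With positive probability, $v_1$ and $v_2$ are arbitrarily close to opposite ends of $J$. Hence the support of the positive measure $T_0$ contains both ends.

Suppose that $\xi$ is a common zero of the $\widehat T_j$. Since $\widehat T_0(0)>0$, we have $\xi\neq0$. Let $\varphi(z)=\E e^{zv_1}$, and consider the even entire function
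\[
Z(t)=\E\,e^{\xi(\eps+t\gamma)}=\varphi\Big(\frac{\xi(1+t)}2\Big)\,\varphi\Big(\frac{\xi(1-t)}2\Big).
\]
For every $j\geq0$,
\[
0=\widehat T_j(\xi)=\xi^{j-2}\int_{-1}^1t^j(1-t^2)\,Z''(t)\,dt.
\]
By the Weierstrass theorem, $Z''=0$ on $[-1,1]$. Being even and entire, $Z$ is constant. This constant is nonzero because $\varphi\not\equiv0$, so $\varphi$ has no zeros. As $\varphi$ is of exponential type and $\varphi(0)=1$, Hadamard's factorization gives $\varphi(z)=e^{cz}$. This contradicts $s^2>0$.

Lemma \ref{lem:unique} now yields $h=0$ on $I$. \qed

\end{document}
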